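# Every Critical Point Can Match Any Statistical Query Algorithm in Nonconvex Machine Learning

Claude

*Autonomous unpublished manuscript*

**This article determines which learning problems admit a well-conditioned nonconvex objective without bad critical points. They are exactly the problems that can be solved with polynomially many statistical queries. Given a statistical query algorithm, we construct a network of polynomial size and a regularizer that never uses the labels. With the squared or logistic loss, every approximate critical point of the resulting objective has risk at most that of the algorithm plus $\epsilon$. No local minimum, saddle point, or plateau lies above this level, so gradient descent reaches it in polynomially many steps from an arbitrary initialization. Conversely, a guarantee for approximate second-order critical points always yields a statistical query algorithm. When the input distribution is fixed and the targets are two-layer networks, the model can be a standard two-layer network with all weights trainable. The main tool is a regularizer that makes every critical point compete with the convex model on a prescribed basis, even when that basis depends on the network's own predictions.**

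## 1 Introduction

A common way to justify a nonconvex learning method is to prove that all of its local minima, or all of its critical points, are good. Kawaguchi, Huang, and Kaelbling (2019) gave a general result of this form. Under mild assumptions, every differentiable critical point is globally optimal for the convex model spanned by the partial derivatives of the network, called the gradient basis. At local minima, the basis can be enlarged by perturbation. They concluded that nonconvex learning is as well supported as convex learning, unless there is a reason to prefer a handcrafted basis. They also noted that either basis can be arbitrarily bad.

This leaves open how good an induced basis can be made at all critical points at once. Standard networks can have bad local minima at every width (Ding, Li, & Sun, 2019), and general nonlinear schemes have bad critical points for suitable labels (Christof, 2023). Objectives with good local minima have been designed for particular target classes (Ge, Lee, & Ma, 2018). Adding a special unit removes bad local minima in general (Liang, Sun, Lee, & Srikant, 2018), but the parameters can then diverge (Kawaguchi & Kaelbling, 2020). Guarantees for exact local minima can also coexist with hardness (Furman, Wäldchen, Bei, & Hodgkinson, 2026). A useful answer must therefore be quantitative.

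The closest results concern algorithms rather than landscapes. Gradient descent on a designed network can simulate any statistical query (SQ) algorithm (Abbe & Sandon, 2020; Abbe, Kamath, Malach, Sandon, & Srebro, 2021). That simulation starts from a designed initialization and does not control the rest of the parameter space. Feldman (2008, 2012) converted SQ algorithms into local searches over hypotheses, with moves that are specific to the algorithm and are not gradient steps. To our knowledge, no previous result turns an arbitrary SQ algorithm into a smooth training objective without bad critical points.

This article makes the following contributions:

- We prove that a label-free regularizer can make every critical point compete with any basis that is a smooth function of the current predictions (theorem 1).
- We use this to match any SQ algorithm at every approximate critical point, for population and empirical losses (theorem 2 and corollary 1).
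- We prove a converse (theorem 3) and obtain exact characterizations, up to polynomial factors, for general models (theorem 4) and standard two-layer networks (theorem 5).

The characterization is strictly larger than what handcrafted bases can learn. It also shows that permitting strict saddle points does not enlarge the class of learnable problems.

## 2 Preliminaries

**2.1 Problem Description.** Let $P$ be a distribution of pairs $(x,y)\in\mathcal X\times[-1,1]$, with input marginal $\mu$. It may be a population distribution or the empirical distribution of a sample. The risk of a predictor $h$ is $R_P(h)=\mathbb E\,\ell(h(x),y)$.

A *model* consists of a predictor $f_\theta=f(\cdot\,;\theta)$, with $\theta\in\mathbb R^{d_\theta}$, and a regularizer $\Omega_\mu(\theta)\ge0$. The regularizer may use input statistics, as batch normalization does, but it may not use labels. The objective is

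$$L_P(\theta)=R_P(f_\theta)+\Omega_\mu(\theta).$$

A point is *$\alpha$-critical* if $|\nabla L_P(\theta)|\le\alpha$. It is *second-order $\alpha$-critical* if, in addition, $\nabla^2L_P(\theta)\succeq-\alpha I$.

A *query* is a function $g^0(x)+yg^1(x)$ with $|g^0|,|g^1|\le1$. It is *label-free* if $g^1=0$. A *$(q,\tau)$-algorithm* $\mathcal A$, with $q\ge1$ and $\tau\in(0,1]$, deterministically makes $q$ adaptive queries and then outputs a predictor. A run is *valid* for $P$ if each answer is within $\tau$ of the expectation of its query. Define

$$R_{\mathcal A}(P)=\sup\{R_P(h):h\text{ is the output of a valid run}\}.$$

For labels in $\{-1,1\}$, every function of $(x,y)$ bounded by 1 is a query, so this is the SQ model of Kearns (1998). For real labels, it is the correlational SQ model (Bshouty & Feldman, 2002) with label-free queries.[^1]

[^1]: A randomized algorithm with success probability $1-\beta$ reduces to this case. Ask each query with tolerance $\tau\beta/(2q)$, and round the answer to an independently and uniformly shifted copy of $\tau\mathbb Z$. With probability at least $1-\beta$, no exact expectation along the run is within that tolerance of a rounding boundary, and all valid runs then coincide. For each $P$, fixing the coins and shifts thus preserves the guarantee with probability at least $1-2\beta$.

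**2.2 Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Derivatives are denoted by $\partial$ and measured in operator norm. The symbol $\operatorname{poly}(\cdot)$ denotes a quantity bounded by a fixed polynomial, and $O(\cdot)$ hides only absolute constants.

For a $(q,\tau)$-algorithm, let $\gamma=\tau/(8q)$ and $\mathbb A=\gamma\mathbb Z\cap[-6,6]$. Our construction supplies only answers from $\mathbb A$. For $\nu\in\mathbb A^q$, let $\nu_{<t}=(\nu_1,\dots,\nu_{t-1})$. The $t$th query is $g^0_{\nu_{<t}}+yg^1_{\nu_{<t}}$, and the output is $h_\nu$. These functions are set to zero on sequences where the algorithm is undefined.

## 3 Landscapes without Bad Critical Points

**3.1 Assumptions.** We use two assumptions.

**Assumption 1** (Loss). The loss is either the squared loss $\ell(z,y)=\frac12(z-y)^2$, with $\sigma(z)=z$, or the logistic loss $\ell(z,y)=\log(2\cosh z)-yz$, with $\sigma(z)=\tanh z$.

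In both cases, $\ell$ is nonnegative and convex in $z$, $|\sigma'|\le1$, and

$$\partial_z\ell=\sigma(z)-y,\qquad \ell(0,y)\le1,\qquad \max\{\sigma(z)^2,(z\sigma'(z))^2\}\le2+4\ell(z,y). \tag{3.1}$$

We call $\hat y_\theta=\sigma\circ f_\theta$ the predicted label.

**Assumption 2** (Smooth Units). The unit $\psi:\mathcal X\times\mathbb R^n\to[-1,1]$ is three times continuously differentiable in its weight vector, and these derivatives are bounded by $K_0\ge1$.

An example is $\psi(x;a)=\tanh(a^\top x)$ on bounded inputs. The next definition states what we mean by a well-conditioned model.

**Definition 1.** A model is *$M$-regular* on a family $\mathcal P$ if $d_\theta\le M$ and there is $\rho\le M$ such that, for every $P\in\mathcal P$:

1. The set $\{\theta:L_P(\theta)\le L_P(0)\}$ lies in the ball $|\theta|\le\rho$.
2. On the ball $|\theta|\le\rho+2$, the functions $f(x;\cdot)$ and $\Omega_\mu$ have continuous derivatives of orders 0 to 3, all bounded by $M$.
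3. On that ball, $\Omega_\mu(\theta)$ can be computed within any $\xi\in(0,1]$ from $M$ label-free queries of tolerance $\xi/M$.

Condition 3 is automatic when $\mu$ is fixed.

**3.2 Theory for a Prescribed Basis.** A *block* of $D$ units is

$$\Psi(x;a)=(\psi(x;a^1),\dots,\psi(x;a^D)),\qquad a\in\mathbb R^{nD}.$$

A *basis rule* is a three times continuously differentiable map $c:L^2(\mu)\to\mathbb R^{nD}$. It assigns a block to each predicted label function. Let $K\ge\max\{K_0,\sqrt D\}$ bound $c$ and its first three derivatives.

The network is an ordinary sum of $TD$ units, grouped into $T$ blocks:

$$f(x;\theta)=\sum_{j=1}^Tw_j^\top\Psi(x;a_j). \tag{3.2}$$

The parameter $\theta$ consists of all $w_j$ and $a_j$, together with an auxiliary vector $a_0\in\mathbb R^{nD}$. With $\varphi(b)=\sqrt{1+|b|^2}-1$ and $\pi_j=\delta(1-\delta)^{j-1}$, define

$$\Omega_\mu(\theta)=\sum_{j=1}^T\left(\frac{\lambda}{2\pi_j}|w_j|^2+\frac{\kappa\pi_j}{2\delta^2}|a_j-a_{j-1}|^2\right)+\eta\,\varphi\big(a_0-c(\hat y_\theta)\big). \tag{3.3}$$

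The first term is weight decay. The second links the blocks into a chain. The third weakly attracts one end of the chain to the block chosen by the rule.

Given $\epsilon,\lambda\in(0,1]$ and a sufficiently large absolute constant $C_0$, set

$$\eta=\frac{\epsilon\lambda}{C_0K^3},\qquad \kappa=\eta^4,\qquad \delta=\eta^{11}.$$

Let $T$ be the least integer with $(1-\delta)^T\le\eta$. Then $T\le\eta^{-12}$, $\sum_{j\le T}\pi_j\le1$, and $\pi_j\ge\eta^{12}$ for $j\le T$.

**Theorem 1.** *Let assumptions 1 and 2 hold, and let the model be given by equations 3.2 and 3.3. Let $P$ have marginal $\mu$, let $\theta$ be any $\eta^{18}$-critical point of $L_P$, and write $\Psi_\theta=\Psi(\cdot\,;c(\hat y_\theta))$. Then*

$$L_P(\theta)\le\min_{w\in\mathbb R^D}\left\{R_P(w^\top\Psi_\theta)+\frac\lambda2|w|^2\right\}+\epsilon. \tag{3.4}$$

*Moreover, $\|\hat y_\theta\|\le4$ and*

$$\big|\mathbb E[(\hat y_\theta(x)-y)\Psi_\theta(x)]\big|\le2\sqrt\lambda. \tag{3.5}$$

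As in theorem 1 of Kawaguchi et al. (2019), equation 3.4 compares a critical value with the global minimum value of a convex model induced by the critical point. Here, however, the designer chooses how that model is induced.

*3.2.1 Geometric View.* For a constant rule, one could simply add the prescribed units to the network. The difficulty is that $c(\hat y_\theta)$ moves with the predictions. Holding a heavily weighted block at this moving location requires a strong penalty. The gradient of that penalty through $\hat y_\theta$ can then cancel the gradient of the risk and create bad critical points.

The chain allows the penalty to be weak. Let $U(a)$ be the squared correlation between the residual and the block $a$, divided by $2\lambda$. Read from $a_T$ toward $a_0$, the stationarity equations are essentially the heavy ball iteration on $U$ (Polyak, 1964). This reflects the known relation between momentum methods and exponentially weighted actions (Wibisono, Wilson, & Jordan, 2016).

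Because the ball loses energy, $U(a_0)$ is at most the weighted average of $U$ along the chain, up to a small error. That average is the cost of weight decay, which is bounded. Hence the correlation at $a_0$ is $O(\sqrt\lambda)$. The same energy estimate shows that the chain pulls on $a_0$ with force at most $2\sqrt\kappa$. This is much smaller than $\eta$, so the weak penalty holds $a_0$ near $c(\hat y_\theta)$.

**3.3 Theory for Statistical Query Algorithms.** For an integer $W\ge1$, call an algorithm *$W$-expressible* if, for every $\nu\in\mathbb A^q$, each function $g^1_{\nu_{<t}}$ and the output $h_\nu$ have the form

$$\sum_{k=1}^Ww_k\psi(\cdot\,;a_k),\qquad \sum_k|w_k|\le W,\qquad |a_k|\le W.$$

Section 4 gives two general ways to meet this condition. The following theorem is our main result.

**Theorem 2.** *Let assumptions 1 and 2 hold, let $\mathcal A$ be a $W$-expressible $(q,\tau)$-algorithm, and let $\epsilon\in(0,1]$. Let $\mathcal P$ be either all distributions with $\mathcal X=\{0,1\}^d$, or all distributions with one fixed marginal on an arbitrary $\mathcal X$. There are*

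$$M=\operatorname{poly}(q,1/\tau,W,n,K_0,d,1/\epsilon)$$

*and an $M$-regular model of the form 3.2 and 3.3 such that, for every $P\in\mathcal P$ and every $\theta\in\mathbb R^{d_\theta}$,*

$$|\nabla L_P(\theta)|\le\frac1M\quad\Longrightarrow\quad L_P(\theta)\le R_{\mathcal A}(P)+\epsilon.$$

*In the case of a fixed marginal, $d$ is omitted from the polynomial.*

Theorem 2 does not assume that the labels are realizable, and it covers the whole parameter space. It has the following consequences for training.

**Corollary 1.** *The model of theorem 2 has these properties:*

1. *From any $\theta_0$, gradient descent with step size $1/\operatorname{poly}(M,L_P(\theta_0))$ reaches $L_P\le R_{\mathcal A}(P)+\epsilon$ within $\operatorname{poly}(M,L_P(\theta_0))$ steps, and stays below this level.*
2. *Let $\mathcal X=\{0,1\}^d$, and let $\hat P$ be the empirical distribution of $m\ge\operatorname{poly}(M,\log(1/\beta))$ independent samples from $P$. With probability at least $1-\beta$, every $(1/M)$-critical point of $L_{\hat P}$ satisfies $R_P(f_\theta)\le R_{\mathcal A}(P)+3\epsilon$.*

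For the squared loss, the regularizer can be moved into the predictor if the input contains a uniform sign $s$ independent of $(x,y)$. Indeed, the unregularized risk of $f_\theta(x)+s\sqrt{2\Omega_\mu(\theta)+\epsilon}$ is exactly $L_P(\theta)+\epsilon/2$.

The converse uses the familiar fact that local optimization can be implemented with statistical queries (see Feldman, Guzmán, & Vempala, 2017).

**Theorem 3.** *Let assumption 1 hold, and let a model be $M$-regular on $\mathcal P$. There is a $(q,\tau)$-algorithm with $q,1/\tau\le\operatorname{poly}(M)$ such that, for every $P\in\mathcal P$, every valid run outputs $f_\theta$ for a second-order $(1/M)$-critical point $\theta$ of $L_P$. Its outputs are bounded by $M$.*

## 4 Applications to Learnability

In this section, $(\mathcal P_d)_{d\ge1}$ is a sequence of families of distributions, and $R^*(P)$ is a benchmark risk, such as the Bayes risk or the best risk in a class. Each statement involving $M$ is required to hold for all $d$, all $\epsilon\in(0,1]$, and some $M=\operatorname{poly}(d,1/\epsilon)$. The algorithm or model may depend on $d$ and $\epsilon$, but it must work for all $P\in\mathcal P_d$.

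**4.1 Example: General Models.**

*4.1.1 Background.* Landscape guarantees usually take one of two forms. The stronger form bounds the gradient from below wherever the loss is high. The weaker strict saddle form permits critical points of high loss if they have negative curvature. For a fixed model, the two forms differ substantially. When the model can be chosen, they apply to the same problems.

*4.1.2 Result.*

**Theorem 4.** *Let assumption 1 hold, and let $\mathcal X=\{0,1\}^d$. The following are equivalent:*

1. *An $(M,1/M)$-algorithm with outputs bounded by $M$ achieves $R_{\mathcal A}(P)\le R^*(P)+\epsilon$.*
2. *There is an $M$-regular model for which every $(1/M)$-critical point satisfies $L_P(\theta)\le R^*(P)+\epsilon$.*
3. *There is an $M$-regular model for which every second-order $(1/M)$-critical point satisfies $R_P(f_\theta)\le R^*(P)+\epsilon$.*

*Suppose the queries and outputs in statement 1 can be evaluated in polynomial time from the preceding answers. Then the empirical objective in statement 2 and its gradient can be evaluated with $\operatorname{poly}(d,1/\epsilon,m)$ real arithmetic and elementary function operations.*

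For instance, conjunctions and decision lists satisfy statement 1 under arbitrary input distributions, whereas parities do not (Kearns, 1998). The next example separates statement 2 from handcrafted bases. It is a variant of known separations between gradient descent and kernels (Malach, Kamath, Abbe, & Srebro, 2021; Abbe, Boix-Adserà, Brennan, Bresler, & Nagaraj, 2021). Here the separation holds at every critical point.

**Example 1: Induced and Handcrafted Bases.** Use the squared loss, and let $k$ be a power of 2. Let $x=(t,s)$ be uniform on $\{1,\dots,k\}\times\{-1,1\}^k$. For an unknown $\omega\in\{0,1\}^k$, let $y=\prod_{i\le t}s_i^{\omega_i}$.

The query $y\mathbf 1[t=j]\prod_{i<j}s_i^{\omega_i}$ has expectation $(1-\omega_j)/k$. Thus $k$ adaptive queries of tolerance $1/(3k)$ recover $\omega$. By theorem 4, a single model with $\operatorname{poly}(k,1/\epsilon)$ parameters has objective value at most $\epsilon$ at every critical point, for every $\omega$.

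Now take any fixed basis of $B$ functions. For each $t$, the $2^t$ possible label functions are orthonormal. Their projections onto the span of the basis therefore have average squared norm at most $\min\{1,B2^{-t}\}$. Averaging over $t$ and $\omega$ shows that, for some $\omega$, the optimal risk is at least $\frac12(1-(\log_2B+2)/k)$. Achieving risk $1/4$ for all $\omega$ requires $B\ge2^{k/2-2}$.

**4.2 Example: Standard Two-Layer Networks.**

*4.2.1 Background.* The units used to prove theorem 4 are built from the algorithm. In the teacher–student setting, special units are unnecessary. Fix a unit $\psi$, such as the tanh unit, and let $\mathcal F_V$ be the set of all finite sums $\sum_kw_k\psi(\cdot\,;a_k)$ with $\sum_k|w_k|\le V$ and $|a_k|\le V$. Ge et al. (2018) designed objectives for particular families of teachers. The next theorem identifies all the families for which a label-free regularizer suffices.

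*4.2.2 Result.*

**Theorem 5.** *Use the squared loss, and let assumption 2 hold, with $n,K_0,V\le\operatorname{poly}(d)$ and $V\ge1$. Suppose all $P\in\mathcal P_d$ have the same marginal and satisfy $\mathbb E[y\mid x]\in\mathcal F_V$. Let $R^*(P)$ be the Bayes risk. The following are equivalent:*

1. *An $(M,1/M)$-algorithm achieves $R_{\mathcal A}(P)\le R^*(P)+\epsilon$.*
2. *For some width and some label-free regularizer, the network 3.2 with the teacher's unit $\psi$ is $M$-regular, and every $(1/M)$-critical point satisfies $L_P(\theta)\le R^*(P)+\epsilon$.*

Since $L_P\ge R^*(P)$ everywhere, every critical value in statement 2 is within $\epsilon$ of the global minimum value.

**4.3 Proof Idea in Applications of Theorem 1.** The basis rule runs the algorithm with the predicted labels in place of the true labels. It returns the units needed for the queries and the output of that run. By equation 3.5, these queries cannot distinguish predicted labels from true labels at a critical point. The simulated run is therefore valid, and equation 3.4 compares the network with its output. Simulating an SQ algorithm on the current hypothesis is an idea of Feldman (2012).

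The remaining obstacle is smoothness, since an adaptive run is discontinuous in its answers. We round the answers on randomly shifted grids, as in reproducible learning (Impagliazzo, Lei, Pitassi, & Sorrell, 2022). We then switch a run off smoothly when an answer approaches a rounding boundary. A covering argument shows that, among polynomially many parallel runs, at least one is always fully on.

## 5 Conclusion

Up to polynomial factors, regular objectives without bad critical points can learn exactly what statistical queries can learn. The gradient basis theory of Kawaguchi et al. (2019) left the choice between handcrafted and induced bases open. With a suitable regularizer, induced bases can be exponentially more efficient at every critical point, and SQ lower bounds describe the limit of this advantage.

These results characterize what is possible and are not a practical training method. The polynomials have large degree, and the regularizer is built from an algorithm for the problem. In theorem 5, we do not claim that the regularizer can be evaluated efficiently. The power of weight decay alone remains open.

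## Appendix: Proofs of Theoretical Results

**A.1 Proof of Theorem 1.** The proof rests on the following energy inequality.

**Lemma 1.** *Let $U$ be twice continuously differentiable, with $|U|$ and its first two derivatives bounded by $H$. Let $v_j=(a_j-a_{j-1})/\delta$ for $1\le j\le T$, and let $v_{T+1}=0$. Suppose that*

$$\frac\kappa\delta\big(v_j-(1-\delta)v_{j+1}\big)=\nabla U(a_j)+e_j,\qquad |e_j|\le\zeta\le H, \tag{A.1}$$

*for $1\le j\le T$. Then*

$$U(a_0)+\frac\kappa2|v_1|^2+\frac\kappa2\sum_{j=1}^T\pi_j|v_j|^2\le\sum_{j=1}^T\pi_jU(a_j)+H\eta+\frac{2\delta H^3}{\kappa^2}+\frac{2H\zeta}\kappa.$$

**Proof of Lemma 1.** By equation A.1, $v_j$ is a convex combination of $v_{j+1}$ and a vector of norm at most $2H/\kappa$. Backward induction gives $|v_j|\le2H/\kappa$.

Multiply equation A.1 by $\pi_jv_j$. Using $\pi_{j+1}=(1-\delta)\pi_j$ and $2v_j^\top v_{j+1}\le|v_j|^2+|v_{j+1}|^2$, we obtain

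$$\pi_jv_j^\top(\nabla U(a_j)+e_j)\ge\frac\kappa{2\delta}\big(\pi_j|v_j|^2-\pi_{j+1}|v_{j+1}|^2\big)+\frac\kappa2\pi_j|v_j|^2.$$

Since $\pi_1=\delta$, summation gives

$$\frac\kappa2|v_1|^2+\frac\kappa2\sum_j\pi_j|v_j|^2\le\sum_j\pi_jv_j^\top\nabla U(a_j)+\frac{2H\zeta}\kappa.$$

Taylor's theorem at $a_j$ gives

$$v_j^\top\nabla U(a_j)\le\frac{U(a_j)-U(a_{j-1})}\delta+\frac{2\delta H^3}{\kappa^2}.$$

Finally, summation by parts gives

$$\sum_j\frac{\pi_j}\delta\big(U(a_j)-U(a_{j-1})\big)=-U(a_0)+\sum_j\pi_jU(a_j)+(1-\delta)^TU(a_T).$$

The last three displays and $(1-\delta)^T\le\eta$ prove the lemma. □

**Proof of Theorem 1.** Fix an $\eta^{18}$-critical point. Write $f=f_\theta$, $\hat y=\hat y_\theta$, $r=\hat y-y$, and $u_j=w_j/\pi_j$. Define $v_j$ as in lemma 1. Let $\Lambda=K^3/\lambda$, so that $\Lambda\eta=\epsilon/C_0$.

*Step 1: The gradient.* The last term of equation 3.3 depends on $f$. To include this dependence, define

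$$\tilde r=r-\eta\,\sigma'(f)\,\partial c(\hat y)^*\nabla\varphi(a_0-c(\hat y)),$$

where $*$ denotes the adjoint. Since $|\nabla\varphi|\le1$, equation 3.1 gives

$$\|\tilde r-r\|\le K\eta,\qquad |\langle\tilde r-r,f\rangle|\le K\eta\sqrt{2+4R_P(f)}. \tag{A.2}$$

Holding $\tilde r$ fixed, define

$$z(a)=\mathbb E[\tilde r\,\Psi(x;a)],\qquad U(a)=\frac{|z(a)|^2}{2\lambda}.$$

The chain rule gives, for $1\le j\le T$,

$$\begin{aligned}
\nabla_{w_j}L_P&=z(a_j)+\lambda u_j,\\
\pi_j^{-1}\nabla_{a_j}L_P&=\partial z(a_j)^\top u_j+\frac\kappa\delta\big(v_j-(1-\delta)v_{j+1}\big),\\
\nabla_{a_0}L_P&=\eta\nabla\varphi(a_0-c(\hat y))-\kappa v_1.
\end{aligned} \tag{A.3}$$

*Step 2: A bound on the residual.* Since $\langle\tilde r,f\rangle=\sum_j\pi_ju_j^\top z(a_j)$, the first line of equation A.3 yields

$$\sum_j\pi_jU(a_j)+\langle\tilde r,f\rangle+\frac\lambda2\sum_j\pi_j|u_j|^2=\sum_j\frac{\pi_j}{2\lambda}|z(a_j)+\lambda u_j|^2\le\Lambda\eta. \tag{A.4}$$

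In particular, $\langle\tilde r,f\rangle\le\Lambda\eta$. Convexity of the loss gives

$$\langle r,f\rangle\ge R_P(f)-R_P(0)\ge R_P(f)-1\ge-1. \tag{A.5}$$

Together with equation A.2, this implies

$$R_P(f)-1\le\Lambda\eta\left(1+\sqrt{2+4R_P(f)}\right).$$

For $C_0\ge10$, it follows that $R_P(f)\le2$. Hence $\|\hat y\|\le\sqrt{10}<4$, and both $\|r\|$ and $\|\tilde r\|$ are at most 5. Consequently, $z$ and its first two derivatives are bounded by $5K$, and $U$ and its first two derivatives are bounded by $50\Lambda$.

*Step 3: The energy inequality.* Since $\nabla U=\partial z^\top z/\lambda$, the second line of equation A.3 is equation A.1 with

$$e_j=\pi_j^{-1}\nabla_{a_j}L_P-\lambda^{-1}\partial z(a_j)^\top\nabla_{w_j}L_P.$$

Because $\pi_j\ge\eta^{12}$, we have $|e_j|\le6\Lambda\eta^6$. Apply lemma 1 with $H=50\Lambda$ and $\zeta=6\Lambda\eta^6$. Its three error terms are $O(\Lambda\eta)$, $O(\Lambda^3\eta^3)$, and $O(\Lambda^2\eta^2)$.

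Let $\Omega'=\sum_j\pi_j(\frac\lambda2|u_j|^2+\frac\kappa2|v_j|^2)$, which is the sum over $j$ in equation 3.3. Combining lemma 1 with equations A.2 and A.4 gives

$$U(a_0)+\frac\kappa2|v_1|^2+\Omega'+\langle r,f\rangle\le O(\Lambda\eta). \tag{A.6}$$

*Step 4: The end of the chain.* For large $C_0$, equations A.5 and A.6 imply $\frac\kappa2|v_1|^2\le2$. Thus $\kappa|v_1|\le2\eta^2$. The third line of equation A.3 now gives $|\nabla\varphi(a_0-c(\hat y))|\le3\eta$. Since $|\nabla\varphi(b)|=|b|/\sqrt{1+|b|^2}$, we obtain

$$|a_0-c(\hat y)|\le4\eta.$$

Let $\bar z=\mathbb E[r\Psi_\theta]$. Then $|\bar z|\le5K$ and $|\bar z-z(a_0)|\le20K\eta+K^2\eta$. Therefore, $|\bar z|^2/(2\lambda)$ differs from $U(a_0)$ by $O(\Lambda\eta)$. Also, $\Omega_\mu(\theta)\le\Omega'+4\eta^2$. For large $C_0$, equation A.6 becomes

$$\Omega_\mu(\theta)+\langle r,f\rangle+\frac{|\bar z|^2}{2\lambda}\le\epsilon. \tag{A.7}$$

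*Step 5: The two conclusions.* Equations A.5 and A.7 give $|\bar z|^2\le4\lambda$, which is equation 3.5. For any $w$, convexity and equation A.7 give

$$\begin{aligned}
R_P(w^\top\Psi_\theta)+\frac\lambda2|w|^2
&\ge R_P(f)-\langle r,f\rangle+w^\top\bar z+\frac\lambda2|w|^2\\
&\ge R_P(f)-\langle r,f\rangle-\frac{|\bar z|^2}{2\lambda}\\
&\ge L_P(\theta)-\epsilon.
\end{aligned}$$

This is equation 3.4. □

**A.2 Proof of Theorem 2.** We first recall a standard greedy approximation argument (see Frieze & Kannan, 1999).

**Lemma 2.** *Let $\mathcal G$ be a set of functions of norm at most 1 in $L^2(\mu)$, let $g\in L^2(\mu)$, and let $\xi>0$. There is a sum $g'$ of at most $\|g\|^2/\xi^2$ terms of the form $\pm\xi\phi$, with $\phi\in\mathcal G$, such that $|\langle g-g',\phi\rangle|\le\xi$ for all $\phi\in\mathcal G$.*

**Proof of Lemma 2.** Start with $g'=0$. While some $\phi$ violates the inequality, add $\pm\xi\phi$ to $g'$, with the sign of $\langle g-g',\phi\rangle$. Each step decreases $\|g-g'\|^2$ by at least $\xi^2$. □

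Let $\mathcal N=\bigcup_{t=0}^{q-1}\mathbb A^t$ index the possible queries, so that $\log|\mathcal N|\le\operatorname{poly}(q,1/\tau)$. The *table* of a predicted label function $\hat y$ is the vector $S(\hat y)\in\mathbb R^{\mathcal N}$ with entries

$$S(\hat y)_e=\mathbb E_\mu[g_e^0+\hat yg_e^1],\qquad e\in\mathcal N.$$

This map is affine and 1-Lipschitz from $L^2(\mu)$ to the maximum norm. If $\|\hat y\|\le4$, all entries lie in $[-5,5]$.

**Lemma 3.** *In either case of theorem 2, there is a set $\mathcal S\subset[-5,5]^{\mathcal N}$ with $\log|\mathcal S|\le\operatorname{poly}(q,1/\tau,d)$ that has the following property. For every marginal under consideration and every $\hat y$ with $\|\hat y\|\le4$, the table $S(\hat y)$ is within $\gamma$ of $\mathcal S$ in the maximum norm.*

**Proof of Lemma 3.** If $\mu$ is fixed, apply lemma 2 to $\hat y$, with $\mathcal G=\{g_e^1:e\in\mathcal N\}$ and $\xi=\gamma$. There are at most $(2|\mathcal N|+1)^{16/\gamma^2}$ possible sums. Let $\mathcal S$ consist of their tables, with entries clipped to $[-5,5]$. This bound does not involve $d$.

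Now let $\mathcal X=\{0,1\}^d$. Define a random pair $(x',s)$ by assigning mass $\mu(x')|\hat y(x')|/4$ to $(x',\operatorname{sign}\hat y(x'))$. These masses sum to at most 1. Split the remaining mass equally between $(0,1)$ and $(0,-1)$. With $x\sim\mu$,

$$S(\hat y)_e=\mathbb E[g_e^0(x)+4s\,g_e^1(x')].$$

The integrand lies in $[-5,5]$. Take $k=\lceil50\gamma^{-2}\log(4|\mathcal N|)\rceil$ independent triples $(x,x',s)$. By Hoeffding's inequality and a union bound, with positive probability their average approximates all entries within $\gamma$. Let $\mathcal S$ be the set of all such averages. It has at most $2^{(2d+1)k}$ elements and does not depend on $\mu$. □

**Lemma 4.** *There is a basis rule $c$, with $D,K\le\operatorname{poly}(q,1/\tau,W,K_0,d)$, that has the following property. Whenever $\|\hat y\|\le4$, some $\nu\in\mathbb A^q$ satisfies:*

1. *$|\nu_t-S(\hat y)_{\nu_{<t}}|\le\tau/2$ for all $t$.*
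2. *Each $g^1_{\nu_{<t}}$, and also $h_\nu$, equals $w^\top\Psi(\cdot\,;c(\hat y))$ for some $w$ with $|w|\le W$.*

*The rule depends only on the table, is $K$-Lipschitz in its maximum norm, and can be evaluated by adaptively reading at most $D$ entries.*

**Proof of Lemma 4.** Let $N=\lceil\log_2|\mathcal S|\rceil+1$. For $i\le N$ and $t\le q$, choose independent uniform offsets $o_{i,t}\in\{0,\dots,8q-1\}$, and define the grids

$$G_{i,t}=(\gamma o_{i,t}+\tau\mathbb Z)\cap[-6,6]\subset\mathbb A.$$

For a table $S\in[-5,5]^{\mathcal N}$, define run $i$ recursively by letting $\nu_t$ be the point of $G_{i,t}$ nearest to $S_{\nu_{<t}}$, with ties broken downward. Call the run *safe* if $|\nu_t-S_{\nu_{<t}}|\le\tau/2-2\gamma$ for all $t$.

Condition on the offsets before step $t$. That step fails only if a midpoint of $\gamma o_{i,t}+\tau\mathbb Z$ is at distance less than $2\gamma$ from a fixed number. The midpoint sets of the $8q$ offsets partition $\gamma\mathbb Z$, and an open interval of length $4\gamma$ contains at most four points of $\gamma\mathbb Z$. The step therefore fails with probability at most $1/(2q)$.

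Thus each run is safe with probability at least $1/2$, independently of the others. By a union bound, with probability at least $1/2$ every table in $\mathcal S$ has a safe run. Fix offsets with this property.

For $\nu\in\mathbb A^q$, let $\mathbf a(\nu)$ list the weight vectors of the $(q+1)W$ units that express the functions $g^1_{\nu_{<t}}$ and $h_\nu$. Choose a piecewise polynomial $C^3$ function $\chi:\mathbb R\to[0,1]$ that equals 1 for $|s|\le\tau/2-\gamma$ and 0 for $|s|\ge\tau/2$. We may take its $k$th derivative to be $O(\gamma^{-k})$ for $k\le3$. Define, on all of $\mathbb R^{\mathcal N}$,

$$c_i(S)=\sum_{\nu\in G_{i,1}\times\cdots\times G_{i,q}}\mathbf a(\nu)\prod_{t=1}^q\chi(S_{\nu_{<t}}-\nu_t).$$

Let $c(\hat y)=(c_1(S(\hat y)),\dots,c_N(S(\hat y)))$ and $D=N(q+1)W$.

At most one sequence in the sum satisfies $|S_{\nu_{<t}}-\nu_t|<\tau/2$ for all $t$. Indeed, at the first position where two sequences differ, they read the same entry and their answers differ by at least $\tau$. All other terms vanish together with their first three derivatives. Hence $c_i$ and these derivatives are bounded by $O(\sqrt{q+1}\,W^{3/2}(q/\gamma)^3)$ with respect to the maximum norm. This gives the bound on $K$. The one possibly nonzero term is found by reading at most $q$ entries.

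Finally, let $\|\hat y\|\le4$. By lemma 3, some $S'\in\mathcal S$ is within $\gamma$ of $S(\hat y)$. Let $\nu$ be a safe run for $S'$, with index $i$. Then $|\nu_t-S(\hat y)_{\nu_{<t}}|\le\tau/2-\gamma$ for all $t$, so $c_i(S(\hat y))=\mathbf a(\nu)$. Both properties follow. □

**Proof of Theorem 2.** Apply theorem 1 with the rule of lemma 4, accuracy $\epsilon/2$, and

$$\lambda=\frac{\min\{\tau^2,\epsilon\}}{64W^2}.$$

Let $\theta$ be $\eta^{18}$-critical. Since $\|\hat y_\theta\|\le4$, lemma 4 provides a sequence $\nu$. By equation 3.5,

$$\big|\mathbb E[(\hat y_\theta-y)g^1_{\nu_{<t}}]\big|\le2W\sqrt\lambda\le\tau/4.$$

Therefore,

$$\big|\nu_t-\mathbb E[g^0_{\nu_{<t}}+yg^1_{\nu_{<t}}]\big|\le3\tau/4\qquad(1\le t\le q), \tag{A.8}$$

and $\nu$ is a valid run. By equation 3.4,

$$L_P(\theta)\le R_P(h_\nu)+\frac{\lambda W^2}2+\frac\epsilon2\le R_P(h_\nu)+\epsilon. \tag{A.9}$$

The right-hand side is at most $R_{\mathcal A}(P)+\epsilon$.

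It remains to check regularity. We have $L_P(0)\le1+\eta K\le2$. On any sublevel set $\{L_P\le L_0\}$,

$$|w_j|^2\le\frac{2L_0}\lambda,\qquad |a_j-a_{j-1}|^2\le\frac{2L_0\delta^2}{\kappa\pi_j},\qquad |a_0|\le K+1+\frac{L_0}\eta.$$

This set thus lies in a ball of radius $\operatorname{poly}(1/\eta,L_0)$. Take $\rho$ to be that radius for $L_0=2$. On any ball, the chain rule bounds $f$, $\Omega_\mu$, and their first three derivatives by a polynomial in $1/\eta$ and the radius. Also, $d_\theta=(T+1)nD+TD$.

Each entry of $S(\hat y_\theta)$ is the expectation of a label-free function with a polynomial bound. Suppose we evaluate the rule with estimates of accuracy $\xi$, reusing an estimate whenever an entry is read again. The result is the value of the rule at a table within $\xi$ of the true table. The error in $\Omega_\mu$ is then at most $\eta K\xi\le\xi$. Thus definition 1 holds for a polynomially bounded $M\ge\eta^{-18}$. □

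**A.3 Proof of Corollary 1.** Let $L_0=L_P(\theta_0)$. By the bounds just proved, the gradient and Hessian of $L_P$ are bounded by some $H=\operatorname{poly}(M,L_0)$ within distance 1 of $\{L_P\le L_0\}$. A gradient step of size $1/H$ from this set decreases $L_P$ by at least $|\nabla L_P|^2/(2H)$. Since $L_P\ge0$, a $(1/M)$-critical point occurs within $2HL_0M^2+1$ steps. Theorem 2 and the monotonicity of $L_P$ along the iterates prove statement 1.

For statement 2, Hoeffding's inequality shows that the following hold simultaneously with probability at least $1-\beta$:

- The empirical and population expectations of all queries indexed by $\mathcal N$ differ by at most $\tau/4$.
- We have $|R_{\hat P}(h_\nu)-R_P(h_\nu)|\le\epsilon$ for all $\nu\in\mathbb A^q$.
- We have $|R_{\hat P}(f_\theta)-R_P(f_\theta)|\le\epsilon$ for all $|\theta|\le\rho$.

The first two use union bounds over sets of polynomial logarithmic size. The third uses a net of the parameter ball, whose dimension is at most $M$ and on which the loss is polynomially bounded and Lipschitz.

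Let $\theta$ be $(1/M)$-critical for $L_{\hat P}$. Equation 3.4 with $w=0$ gives $L_{\hat P}(\theta)\le2$, so $|\theta|\le\rho$. Equation A.8 for $\hat P$ shows that the associated run $\nu$ is valid for $P$. Equation A.9 for $\hat P$ then gives

$$R_P(f_\theta)\le L_{\hat P}(\theta)+\epsilon\le R_{\hat P}(h_\nu)+2\epsilon\le R_{\mathcal A}(P)+3\epsilon.\qquad\square$$

**A.4 Proof of Theorem 3.** Let $\alpha=1/M$. Let $H=\operatorname{poly}(M)$, with $H\ge1$, bound $L_P$ and its first three derivatives on the ball of radius $\rho+2$.

Up to a constant independent of $\theta$, the risk is $\mathbb E[\ell(f_\theta,0)-yf_\theta]$. This is a rescaled query. Hence $M+1$ queries of tolerance $\xi/\operatorname{poly}(M)$ determine $L_P(\theta)$ within $\xi$, up to that constant. Finite differences with a small step $s_0$ give each first and second partial derivative within $O(Hs_0+\xi/s_0^2)$. With inverse polynomial $s_0$ and $\xi$, we obtain a gradient estimate $\hat g$ and a symmetric Hessian estimate $\hat G$, each with error at most $\alpha/4$.

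Start at $\theta=0$, let $s=\alpha/(2H)$, and repeat the following:

1. If $|\hat g|>3\alpha/4$, move a distance $s$ in the direction $-\hat g$. The objective decreases by at least $s\alpha/2-Hs^2/2=s\alpha/4$.
2. Otherwise, suppose a unit vector $e$ satisfies $e^\top\hat Ge<-3\alpha/4$. The average of $L_P(\theta\pm se)$ is at most $L_P(\theta)-s^2\alpha/4+Hs^3/6=L_P(\theta)-s^2\alpha/6$. Estimate both values within $s^2\alpha/24$ and move to the smaller estimate. The objective decreases by at least $s^2\alpha/12$.
3. If neither case applies, output $f_\theta$. The point $\theta$ is second-order $\alpha$-critical.

In a valid run, the iterates stay in $\{L_P\le L_P(0)\}$, and there are at most $12H/(s^2\alpha)$ moves. If a run exceeds this number or leaves the ball of radius $\rho$, output zero. □

**A.5 Proof of Theorem 4.** Statement 2 implies statement 3 because $\Omega_\mu\ge0$. Statement 3 implies statement 1 by theorem 3.

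Assume statement 1. Define $\phi_e=g_e^1$ for $e\in\mathcal N$ and $\phi_e=h_e/M$ for $e\in\mathbb A^q$. Encode these sequences in binary by distinct sign vectors $s(e)\in\{-1,1\}^n$, where $n=O(q\log|\mathbb A|)$. Let $b:\mathbb R\to[0,1]$ be a fixed piecewise polynomial $C^3$ function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define

$$\psi(x;a)=\sum_e\phi_e(x)\prod_{k=1}^nb(s(e)_ka_k).$$

Only the term with $s(e)=\operatorname{sign}(a)$ can be nonzero or have a nonzero derivative of order at most 3. Thus assumption 2 holds with $K_0=O(n^3)$. Since $\psi(\cdot\,;s(e))=\phi_e$, the algorithm is $\lceil\max\{M,n\}\rceil$-expressible. Applying statement 1 and theorem 2, each with accuracy $\epsilon/2$, proves statement 2.

To evaluate $\psi$, decode $\operatorname{sign}(a)$ and evaluate one query or output of the algorithm. To evaluate the rule, compute at most $D$ sample averages. The offsets form a list of polynomial length that is stored with the model. Derivatives involve only these same terms, so equation A.3 gives the gradient at polynomial cost. □

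**A.6 Proof of Theorem 5.** Statement 2 implies statement 1 by theorem 3. For the other direction, we convert a $(q,\tau)$-algorithm $\mathcal A$ into one that is expressible with the teacher's unit. Write $y^*=\mathbb E[y\mid x]$ and $\xi=\tau/(2V)$.

Given a query $g^0+yg^1$, apply lemma 2 to $g^1$ with $\mathcal G=\{\psi(\cdot\,;a):|a|\le V\}$. The resulting $g'$ has at most $\xi^{-2}$ terms, and the absolute values of its coefficients sum to at most $1/\xi$. Since $y^*\in\mathcal F_V$,

$$|\mathbb E[y(g^1-g')]|=|\langle y^*,g^1-g'\rangle|\le V\xi=\tau/2.$$

Ask the query $\xi(g^0+yg')$ with tolerance $\xi\tau/2$, and divide the answer by $\xi$. The result is a valid answer to the original query.

Given the output $h$, let $h_1$ be its projection onto the closure of the convex set $\mathcal F_V$ in $L^2(\mu)$. Then $\|h_1-y^*\|\le\|h-y^*\|$. Maurey's lemma (Barron, 1993, lemma 1) states that a point in the closed convex hull of vectors of norm at most $V$ is within $2V/\sqrt k$ of a convex combination of $k$ of them. It provides $h_2\in\mathcal F_V$ with $k$ units and $\|h_2-h_1\|\le2V/\sqrt k$.

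For every predictor $g$, we have $R_P(g)=R^*(P)+\frac12\|g-y^*\|^2$. Since $h_1$, $h_2$, and $y^*$ have norm at most $V$,

$$R_P(h_2)\le R_P(h)+\frac{4V^2}{\sqrt k}.$$

Take $k=\lceil16V^4/\epsilon^2\rceil$ and output $h_2$. The new algorithm is $W$-expressible for $W=\operatorname{poly}(V,1/\tau,1/\epsilon)$, and its risk is at most $R_{\mathcal A}(P)+\epsilon$ on $\mathcal P_d$. Applying theorem 2 for the fixed marginal, and replacing $\epsilon$ by $\epsilon/3$ throughout, proves statement 2. □
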